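\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\operatorname{\mathbb{E}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tN}{\widetilde{\mathcal{N}}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\tP}{\widetilde{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{Sifting the rubbish: The law of spurious eigenvalues,\\
with an application to the minimal indices of singular pencils}
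\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small random perturbation of a singular square matrix polynomial has spurious eigenvalues, which are normally discarded. We ask what they know about the input. For complex Gaussian perturbations, in the limit of vanishing size, we compute their mean density and an exact tail asymptotic that measures the angles between the null spaces at two points. It follows that their joint law always determines the corank and the sum of the minimal indices. Our main result concerns pencils. For almost every pencil in each singular strict equivalence class, the law determines both lists of minimal indices, up to exchanging left and right. It also determines, up to an isometry, each null space that has an index larger than one. The comparison is with all singular pencils, except in corank one and when both lists sum to one, where it is with generic pencils only. Examples show that ``almost every'' cannot be dropped, and that the mean density alone is not enough.
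\end{abstract}

\section{Introduction}
A square matrix polynomial $P(x)$ is \emph{singular} if its determinant vanishes identically. Almost every perturbation makes it regular, and so creates eigenvalues that approximate no eigenvalue of $P(x)$. Lotz and Noferini~\cite{LN} begin their study of weak condition numbers with the pencil
\begin{equation}\label{eq:L}
L(x)=\begin{bmatrix}-1&1&4&2\\-2&3&12&6\\1&3&11&6\\2&2&7&4\end{bmatrix}x+
\begin{bmatrix}2&-1&-5&-1\\6&-2&-11&-2\\5&0&-2&0\\3&1&3&1\end{bmatrix},
\end{equation}
whose only eigenvalue is $1$. In their experiment the QZ algorithm returns this eigenvalue to full precision, along with three numbers close to $-138.18$, $-0.67$ and $0.44$. They explain the accurate output by treating the direction of the perturbation as random, and set the other three aside as ``rubbish''.

The same model gives the rubbish a probability distribution. If $E(x)$ is a random direction, then the spurious eigenvalues of $P(x)+\epsilon E(x)$ converge, as $\epsilon\to0$, to a random finite multiset $\Xi(P)\subset\C$. Its law depends only on the left and right null spaces of $P(x)$. These spaces carry the \emph{minimal indices}, which form the part of the eigenstructure that the true eigenvalues do not describe. This suggests the following question.
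\begin{quote}
\emph{Does the law of the spurious eigenvalues determine the minimal indices?}
\end{quote}

There are two reasons for doubt.
\begin{enumerate}
\item A histogram of the spurious eigenvalues does not even reveal how many minimal indices there are. Every singular pencil has the same mean density of spurious eigenvalues as some pencil of corank one (Example~\ref{ex:mean}).
\item In every corank there are pencils with different minimal indices whose spurious eigenvalues have exactly the same joint law (Example~\ref{ex:twins}).
\end{enumerate}
We show that the answer is nevertheless almost always yes. The information that the histogram misses can be found in rare events. The ratio
\begin{equation}\label{eq:omega}
\omega(z,w)=\prod_{\mu\in\Xi(P)}\frac{|z-\mu|}{|w-\mu|}
\end{equation}
has a tail of order $t^{-2}$, and the constant in this tail measures the overlap between the null spaces at $z$ and at $w$. We continue the overlap analytically and reconstruct the null spaces from its poles.

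The contributions of this paper are
\begin{enumerate}
\item exact formulas for the mean density of $\Xi(P)$ and for the tail constant of $\omega(z,w)$, for every singular matrix polynomial (Theorem~\ref{thm:law});
\item a proof that the law of $\Xi(P)$ always determines the corank and the sum of all minimal indices (Corollary~\ref{cor:data});
\item a uniqueness theorem, in any degree $d$, for null spaces with an index larger than $d$, under explicit nondegeneracy conditions (Theorem~\ref{thm:poly});
\item a proof that almost every pencil in each singular strict equivalence class is nondegenerate, and that the law then determines its minimal indices up to exchanging left and right (Theorem~\ref{thm:pencil}).
\end{enumerate}
In the last two results the competing polynomial is arbitrary, unless the corank is one or the left and the right indices both sum to one. In those cases it must be nondegenerate too. All results concern complex perturbations and the limit $\epsilon\to0$. We make no claim about the distribution of actual rounding errors.

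\subsection{Related work}
The behaviour of QZ on singular pencils was discussed by Wilkinson~\cite{W}. First order perturbation theory for the true eigenvalues is due to De Ter\'an, Dopico and Moro~\cite{DDM} and to De Ter\'an and Dopico~\cite{DD}. The determinant expansion in Proposition~\ref{prop:limit} is essentially theirs. Building on~\cite{LN}, Kressner and \v{S}ain Glibi\'c~\cite{KS} detect spurious eigenvalues through their condition numbers. Hochstenbach, Mehl and Plestenjak~\cite{HMP} use perturbations of low rank instead, and show that the numbers of random eigenvalues of two types are the sums of the left and of the right minimal indices; see also~\cite{KP}. The aim of that work is to remove the spurious eigenvalues. To our knowledge, the inverse problem for their law has not been considered.

Our formula for the mean density is obtained by the standard argument behind the Edelman--Kostlan formula~\cite{EK,So}. Zeros of determinants of Gaussian analytic matrices were studied by Krishnapur~\cite{Kr}, and degeneracy sets of Gaussian sections of vector bundles by Bayraktar, Coman, Liu and Marinescu~\cite{BCLM}. The closest uniqueness result is Sodin's form~\cite[Theorem 2]{So} of Calabi's rigidity theorem~\cite{Ca}: the mean density of zeros determines a scalar Gaussian analytic function in law, up to a deterministic zero-free factor. Our result in corank one is essentially this theorem combined with unique factorization. In higher corank the relevant determinant is not Gaussian, and the mean no longer determines the law.

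Cowen and Douglas~\cite{CD} classify holomorphic families of subspaces by their matrix-valued curvature and its covariant derivatives, whereas we have access only to scalar overlaps. Geh\'er~\cite{Ge}, extending theorems of Wigner and Moln\'ar, describes the maps of a whole Grassmannian that preserve overlaps. Proposition~\ref{prop:wigner} is an analogue for a single rational curve of subspaces, and complementary subspaces appear in both statements. The device of pairing left and right kernel vectors along a determinantal curve is familiar from the theory of determinantal representations, as in the work of Ball and Vinnikov~\cite{BV}. Our use of the QR decomposition for a ratio of Gaussian determinants follows~\cite{LN}.

\subsection{Organization of the paper}
Section~\ref{sec:setup} defines the spurious eigenvalues and attaches two polynomials to each null space. Section~\ref{sec:prob} contains the probabilistic analysis. The main results are stated in Section~\ref{sec:main}, where the uniqueness assertions are also proved. Section~\ref{sec:generic} shows that their hypotheses hold for almost every pencil, and Section~\ref{sec:end} lists some open questions. A semicontinuity argument is deferred to the appendix.

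\section{Singular matrix polynomials and their spurious eigenvalues}\label{sec:setup}
Fix $d\ge1$. Throughout, $P(x)$ is a complex $n\times n$ matrix polynomial of degree at most $d$, with rank $r$ over $\C(x)$ and $1\le r<n$. Its \emph{corank} is $k=n-r$. When we speak of pencils, $d=1$. The right and left null spaces are the $k$-dimensional subspaces
\[
\N=\ker P(x),\qquad \M=\ker P(x)^T
\]
of $\C(x)^n$. The polynomials $SP(x)T$ with $S,T\in GL_n(\C)$ form the \emph{strict equivalence class} of $P(x)$.

\subsection{Null spaces}\label{sub:null}
We recall some facts from~\cite{Fo}. A $k$-dimensional subspace $\N\subset\C(x)^n$ has a \emph{minimal basis}: a polynomial basis $B(x)\in\C[x]^{n\times k}$ that has full rank at every point of $\PP^1=\C\cup\{\infty\}$. Here the value of a column at $\infty$ is its leading coefficient. The column degrees $a_1,\dots,a_k$ are the \emph{minimal indices} of $\N$, and their sum $m=m_\N$ is its \emph{degree}. We write $\N(z)\subset\C^n$ for the range of $B(z)$. If $\N$ is spanned by vectors of degree at most $d$, then its minimal indices are at most $d$.

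The \emph{annihilator} of $\N$ is $\N^\circ=\{v: v^TB=0\}$. It also has degree $m$. The maximal minors of a minimal basis of $\N^\circ$ equal the complementary minors of $B$, up to signs and a common constant.

Two subspaces $\N$ and $\tN$, possibly in different ambient spaces, are \emph{congruent} if a linear isometry, defined on the span of all the $\N(z)$, maps $\N(z)$ onto $\tN(z)$ for every $z$. Congruent subspaces have the same minimal indices.

Put $B^\sharp(\zeta)=B(\bar\zeta)^*$, which is a polynomial in $\zeta$. For $p=(z,\zeta)$ and $p'=(z',\zeta')$ define
\begin{gather*}
K(p)=B^\sharp(\zeta)B(z),\qquad R(p)=B(z)\adj K(p)\,B^\sharp(\zeta),\\
g_\N(p)=\det K(p),\qquad h_\N(p,p')=\tr\big(R(p)R(p')\big).
\end{gather*}
We omit subscripts when only one subspace is involved. A change of minimal basis multiplies $R$, $g$ and $h$ by positive constants. The matrix $\Pi(z)=R(z,\bar z)/g(z,\bar z)$ is the orthogonal projector onto $\N(z)$. The \emph{overlap}
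\begin{equation}\label{eq:tau}
\tau_\N(z,w)=\tr\big(\Pi(z)\Pi(w)\big)=\frac{h\big((z,\bar z),(w,\bar w)\big)}{g(z,\bar z)\,g(w,\bar w)}
\end{equation}
is the sum of the squared cosines of the principal angles between $\N(z)$ and $\N(w)$. Since $R^2=gR$ and $\tr R=kg$,
\begin{equation}\label{eq:diag}
h(p,p)=k\,g(p)^2 .
\end{equation}

Homogenizing the columns of $B$ turns $g$ and the entries of $R$ into forms of bidegree $(m,m)$ on $\PP^1\times\PP^1$, and $h$ into a form of degree $m$ in each of its four variables. Neither $g$ nor $h$ vanishes when all variables equal $\infty$, so nothing is lost by working with the affine polynomials. We will also use that a polynomial in $(z,\zeta)$ is determined by its values on the set $\zeta=\bar z$.

For a list $a=(a_1,\dots,a_k)$, let $B_a(x)$ be the block diagonal matrix with blocks $(1,x,\dots,x^{a_i})^T$, padded with zero rows when necessary. By the Kronecker canonical form~\cite[Chapter XII]{Ga}, each null space of a pencil has a minimal basis $TB_a(x)$ with $T$ invertible. Conversely, any two $k$-dimensional subspaces of this form are congruent to the null spaces of a square pencil.

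\subsection{The limit of the perturbed spectrum}
Let $E(x)=E_0+\dots+E_dx^d$ have independent standard complex Gaussian entries in all coefficients. With minimal bases $B$ of $\N$ and $C$ of $\M$, set
\[
q(x)=\det\big(C(x)^TE(x)B(x)\big),\qquad \nu=kd+m_\N+m_\M .
\]
The coefficient of $x^\nu$ in $q$ is $\det(C(\infty)^TE_dB(\infty))$, so $q$ has degree $\nu$ almost surely.

\begin{proposition}\label{prop:limit}
Let $\chi(x)$ be the product of the invariant factors of $P(x)$. There is a constant $\gamma\ne0$ such that
\[
\det\big(P(x)+\epsilon E(x)\big)=\gamma\,\epsilon^k\chi(x)q(x)+O(\epsilon^{k+1}).
\]
\end{proposition}
\begin{proof}
As $B$ and $C$ have full rank on $\C$, they extend to unimodular matrices $[B_1\ B]$ and $[C_1\ C]$. Then $[C_1\ C]^TP\,[B_1\ B]=\diag(P_1,0)$, and $\det P_1$ is a nonzero constant multiple of $\chi$. Apply the same transformation to $P+\epsilon E$ and extract $\epsilon$ from the last $k$ rows.
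\end{proof}

Thus the eigenvalues of $P+\epsilon E$ that stay bounded converge to the finite eigenvalues of $P$ and to the roots of $q$.

\begin{definition}
The \emph{spurious eigenvalues} of $P(x)$ are the random multiset $\Xi(P)$ of the $\nu$ roots of $q$.
\end{definition}

Rescaling $E$ does not change these roots, so their law is the same under the uniform distribution on the complex sphere used in~\cite{LN}. The covariance of $C^TEB$ depends only on $d$ and on the matrices $K$ of the two null spaces. Hence the law of $\Xi(P)$ is unchanged if the null spaces are replaced by congruent ones. It is also unchanged if $P$ is transposed. We can therefore hope to recover at most the unordered pair of congruence classes of $\N$ and $\M$.

\section{Probabilistic analysis of the spurious eigenvalues}\label{sec:prob}
Let $\theta(z,\zeta)=\sum_{j=0}^d(z\zeta)^j$, and define
\[
\Phi(z)=\theta(z,\bar z)^k\,g_\N(z,\bar z)\,g_\M(z,\bar z),\qquad
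c(z,w)=\frac{|\theta(z,\bar w)|}{\sqrt{\theta(z,\bar z)\,\theta(w,\bar w)}} .
\]

\begin{theorem}\label{thm:law}
Let $P(x)$ be singular of corank $k$, and let $\omega$ be as in~\eqref{eq:omega}.
\begin{enumerate}
\item[(a)] The mean counting measure of $\Xi(P)$ has density $\varrho=\frac1{4\pi}\Delta\log\Phi$. If $z$ is not an eigenvalue of $P$, and $V$ and $U$ are orthonormal bases of $\N(z)$ and $\M(z)$, then
\[
\varrho(z)=\frac k{4\pi}\Delta\log\theta(z,\bar z)
+\frac1\pi\big\|P(z)^+P'(z)V\big\|_F^2+\frac1\pi\big\|U^TP'(z)P(z)^+\big\|_F^2 ,
\]
where $P(z)^+$ is the Moore--Penrose inverse.
\item[(b)] For all $z,w\in\C$ we have $\Expect\log\omega(z,w)^2=\log\big(\Phi(z)/\Phi(w)\big)$, and
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}t^2\,\Prob\{\omega(z,w)>t\}
=\frac{\Phi(z)}{\Phi(w)}\left(k-\frac{c(z,w)^2}{k}\,\tau_\N(z,w)\,\tau_\M(z,w)\right).
\end{equation}
\end{enumerate}
\end{theorem}

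Before proving the theorem we record the consequence on which the rest of the paper is based.

\begin{corollary}\label{cor:data}
For fixed $d$, the law of $\Xi(P)$ determines $k$ and $m_\N+m_\M$. It also determines the polynomials $g_\N g_\M$ and $h_\N h_\M$ up to constant factors.
\end{corollary}
\begin{proof}
The mean of $\log\omega$ gives $\Phi$ up to a constant, and then the tail gives the bracket in~\eqref{eq:tail}. This bracket is at most $k$. It equals $k$ at $z=1$, $w=e^{2\pi i/(d+1)}$, where $c$ vanishes. So $k$ is determined, and with it $g_\N g_\M$ and $m_\N+m_\M=\nu-kd$. Since $c\ne0$ on a dense set, $\tau_\N\tau_\M$ is determined too, and~\eqref{eq:tau} gives $h_\N h_\M$.
\end{proof}

\begin{example}
For the pencil~\eqref{eq:L}, the left null space is constant and the right one is spanned by $(x,\,1-4x-2x^2,\,x,\,x^2-1)^T$. Hence $\nu=3$, and the three spurious eigenvalues have mean density
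\[
\frac1{4\pi}\Delta\log\Big[(1+|z|^2)\big(2|z|^2+|1-4z-2z^2|^2+|z^2-1|^2\big)\Big].
\]
\end{example}

\begin{example}
Consider two $4\times4$ pencils of corank two with constant left null spaces and right minimal bases
\[
\begin{bmatrix}1&\sqrt2x&x^2&0\\0&0&0&1\end{bmatrix}^T,\qquad
\begin{bmatrix}1&x&0&0\\0&0&1&x\end{bmatrix}^T .
\]
In both cases $\Phi(z)=(1+|z|^2)^4$, so the mean measure is uniform on the Riemann sphere. The overlaps $\tau_\N$ are $1+c^4$ and $2c^2$, and the brackets in~\eqref{eq:tail} are $2-c^2-c^6$ and $2-2c^4$. The tail tells the two pencils apart.
\end{example}

\subsection{A ratio of correlated determinants}
We use the following standard fact~\cite[Section 4.2]{LN}. In the QR decomposition of a $k\times k$ standard complex Gaussian matrix, normalized to have positive diagonal, the unitary factor and the entries $r_{ij}$ of the triangular factor are independent. Moreover, $r_{ii}^2$ has the gamma distribution with shape $k-i+1$ and scale one.

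\begin{lemma}\label{le:ratio}
Let $G$ and $Z$ be independent $k\times k$ standard complex Gaussian matrices. Let $\rho_{ij}=s_it_j$ with $s_i,t_j\in[0,1]$, and put $H_{ij}=\rho_{ij}G_{ij}+(1-\rho_{ij}^2)^{1/2}Z_{ij}$. Then
\[
\lim_{\delta\downarrow0}\frac1\delta\,\Prob\big\{|\det G|^2<\delta\,|\det H|^2\big\}=k-\frac1k\sum_{i,j}\rho_{ij}^2 .
\]
\end{lemma}
\begin{proof}
Write $|\det G|^2=Wr_{kk}^2$ with $W=\prod_{i<k}r_{ii}^2$. Let $G_y$ and $H_y$ be the matrices obtained on replacing $r_{kk}$ by $y\ge0$. Since $r_{kk}^2$ is exponential, the quantity under the limit equals
\begin{equation}\label{eq:int}
\Expect\int_0^\infty e^{-\delta u}\,\mathbf 1\big\{uW<|\det H_{\sqrt{\delta u}}|^2\big\}\,du .
\end{equation}
We have $|\det H_y|^2\le A(1+y)^{2k}$, where $A=(1+\|G_0\|_F+\|Z\|_F)^{2k}$. Also $e^{-y^2}\le C_k(1+y)^{-4k}$ for a constant $C_k$. The integrand is therefore at most $\min\{1,C_k(A/(uW))^2\}$, whose integral over $u$ is $2C_k^{1/2}A/W$. This has finite mean by H\"older's inequality, because $A$ has all moments and $\Expect W^{-3/2}<\infty$. By dominated convergence, \eqref{eq:int} tends to
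\[
\Expect\frac{|\det H_0|^2}{W}=\frac1{(k-1)!}\Expect_0|\det H_0|^2 .
\]
Here $\Expect_0$ refers to the probability measure with density $(k-1)!/W$. Under it the variables remain independent, and the shape of $r_{ii}^2$ drops to $k-i$ for $i<k$.

In the same way, for bounded continuous $\varphi$,
\[
\Expect_0\varphi(G_0)=(k-1)!\lim_{\delta\downarrow0}\delta^{-1}\Expect\big[\varphi(G)\,\mathbf 1\{|\det G|^2<\delta\}\big].
\]
So the new law of $G_0$ is invariant under left and right unitary multiplication, and all minors of a given order $l$ have the same mean square. By the Cauchy--Binet formula, the squared moduli of the minors in the first $l$ columns sum to $\prod_{i\le l}r_{ii}^2$, with $r_{kk}=0$. Hence, for $|I|=|J|=l$,
\begin{equation}\label{eq:minor}
\Expect_0|\det(G_0)_{IJ}|^2=\binom kl^{-1}(k-1)\cdots(k-l)=l!\Big(1-\frac lk\Big).
\end{equation}

Now expand $\det H_0$ in the entries of $Z$. The monomials that occur are orthonormal, and are indexed by bijections $\sigma\colon I^c\to J^c$. The coefficient belonging to $\sigma$ is
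\[
\pm\det(G_0)_{IJ}\prod_{i\in I}s_i\prod_{j\in J}t_j\prod_{i\notin I}(1-\rho_{i\sigma(i)}^2)^{1/2}.
\]
Each $\sigma$ extends to $l!$ permutations $\pi$, and for each of these the first two products combine to $\prod_{i\in I}\rho_{i\pi(i)}$. With~\eqref{eq:minor} we obtain
\begin{align*}
\Expect_0|\det H_0|^2
&=\sum_\pi\sum_I\Big(1-\frac{|I|}k\Big)\prod_{i\in I}\rho_{i\pi(i)}^2\prod_{i\notin I}\big(1-\rho_{i\pi(i)}^2\big)\\
&=\sum_\pi\Big(1-\frac1k\sum_i\rho_{i\pi(i)}^2\Big)
=k!-\frac{(k-1)!}k\sum_{i,j}\rho_{ij}^2 .
\end{align*}
For the second equality, regard $I$ as a random set that contains each $i$ independently with probability $\rho_{i\pi(i)}^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}
Let $V_z$ and $U_z$ be orthonormal bases of $\N(z)$ and $\M(z)$. The matrix $G(z)=\theta(z,\bar z)^{-1/2}U_z^TE(z)V_z$ is standard complex Gaussian, and
\begin{equation}\label{eq:factor}
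|q(z)|^2=\Phi(z)\,|\det G(z)|^2 .
\end{equation}
The variable $\log|\det G(z)|$ is integrable and its law does not depend on $z$. As $\omega(z,w)=|q(z)/q(w)|$, this gives the first claim in (b). For a smooth, compactly supported $\varphi$, Green's formula reads
\[
\sum_{\mu\in\Xi(P)}\varphi(\mu)=\frac1{4\pi}\int_\C\Delta\varphi\,\log|q|^2 .
\]
Taking expectations, with Fubini's theorem and~\eqref{eq:factor}, gives $\varrho=\frac1{4\pi}\Delta\log\Phi$. Differentiation shows that
\[
\tfrac14\Delta\log\det(B^*B)=\big\|(I-\Pi)B'(B^*B)^{-1/2}\big\|_F^2 .
\]
Away from the eigenvalues $I-\Pi=P^+P$, and $PB=0$ implies $PB'=-P'B$. Together with the same computation for $P^T$, this proves (a).

For~\eqref{eq:tail}, use singular value decompositions to choose the bases so that $U_w^*U_z=\diag(s_i)$ and $V_w^*V_z=\diag(t_j)$ with nonnegative entries. Then $\sum s_i^2=\tau_\M(z,w)$ and $\sum t_j^2=\tau_\N(z,w)$. After multiplying $G(z)$ by a scalar of modulus one,
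\[
\Expect\big[G(z)_{ij}\overline{G(w)_{i'j'}}\big]=c(z,w)\,s_it_j\,\delta_{ii'}\delta_{jj'} .
\]
All these entries are complex linear functions of $E$. So $(G(w),G(z))$ has the law of $(G,H)$ in Lemma~\ref{le:ratio}, with $\rho_{ij}=c(z,w)s_it_j$. Apply the lemma with $\delta=\Phi(z)/(t^2\Phi(w))$. \qed

\section{Recovering the null spaces and the minimal indices}\label{sec:main}
Corollary~\ref{cor:data} leaves two algebraic problems. The products must be split into their left and right factors, and a subspace must be recovered from its polynomials $g$ and $h$. We first state conditions under which this can be done.

Suppose that the equations $g(p)=g(p')=h(p,p')=0$ define a one-dimensional subscheme of $(\PP^1)^4$. We write $Z(g,h)$ for the sum of its irreducible components, taken with their multiplicities. If the curve $\Gamma=\{g=0\}$ is smooth, this is simply the divisor of $h$ on the surface $\Gamma\times\Gamma$. Any condition on $Z(g,h)$ includes the requirement that it be defined. The image of a cycle $Y$ under $(p,p')\mapsto(p',p)$ is denoted by $Y^T$, and $Y$ is \emph{symmetric} if $Y=Y^T$.

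\begin{definition}\label{def:typical}
A singular matrix polynomial is \emph{typical} if each of its null spaces of positive degree satisfies
\begin{enumerate}
\item[(T1)] $g$ and its differential have no common zero on $\PP^1\times\PP^1$;
\item[(T2)] $h$ is irreducible, if $k\ge2$;
\item[(T3)] $Z(g,h)$ has at most eight components, counted with multiplicity.
\end{enumerate}
When $k\ge2$ and $m_\N m_\M\ge2$ we require in addition that
\begin{enumerate}
\item[(T4)] $Z(g_\N,h_\M)$ or $Z(g_\M,h_\N)$ has a symmetric component of odd multiplicity.
\end{enumerate}
\end{definition}

Condition (T1) makes $g$ irreducible. Indeed, nonconstant factors of bidegrees $(i,j)$ and $(m-i,m-j)$ would have a common zero, because $i(m-j)+j(m-i)>0$.

\begin{theorem}\label{thm:poly}
Let $P$ and $\tP$ be singular matrix polynomials of degree at most $d$, not necessarily of the same size, such that $\Xi(P)$ and $\Xi(\tP)$ have the same law. Suppose that $P$ is typical. If $P$ has $k=1$ or $m_\N=m_\M=1$, suppose that $\tP$ is typical as well. Then, after transposing $\tP$ if necessary, the following hold for the right null spaces $\N$ and $\tN$, and likewise for the left ones:
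\begin{itemize}
\item $\N$ and $\tN$ have the same dimension and the same degree;
\item they are congruent, unless all minimal indices of both are at most $d$.
\end{itemize}
\end{theorem}

For pencils, the hypothesis holds almost always and the exception does not affect the indices.

\begin{theorem}\label{thm:pencil}
Let $d=1$.
\begin{enumerate}
\item[(a)] For every singular pencil $P$, the pencil $SPT$ is typical for Lebesgue almost all $(S,T)\in GL_n(\C)^2$.
\item[(b)] Let $P$ and $\tP$ be pencils satisfying the hypotheses of Theorem~\ref{thm:poly}. After transposing $\tP$ if necessary, they have the same right minimal indices and the same left minimal indices. Each null space of $P$ with an index larger than one is congruent to the corresponding null space of $\tP$.
\end{enumerate}
\end{theorem}

Part (a) applies to every Kronecker structure, however degenerate. The next two examples show the limits of such a statement.

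\begin{example}\label{ex:mean}
Call a polynomial $\sum_{i,j=0}^m\gamma_{ij}z^i\zeta^j$ \emph{positive} if $(\gamma_{ij})$ is Hermitian positive definite. The positive polynomials are exactly the sums $\sum_l b_l(z)b_l^\sharp(\zeta)$ in which the $b_l$ span the polynomials of degree at most $m$, so they are closed under products. Each is the polynomial $g$ of a one-dimensional space with basis $TB_{(m)}$. Moreover, $g_\N$ is positive for any null space of a pencil, by Cauchy--Binet, since the maximal minors of $B_a$ include $1,x,\dots,x^m$.

Given a singular pencil $P$, there is therefore a pencil $\tP$ of corank one with constant left null space and $g_{\tN}=\theta^{k-1}g_\N g_\M$. The two have the same $\Phi$, and so the same mean density. If $k\ge2$ the laws differ, by Corollary~\ref{cor:data}. If $k=1$ they agree, because $q$ is then Gaussian with covariance $\theta g_\N g_\M$. Some hypothesis on $\tP$ is thus necessary in corank one.
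\end{example}

\begin{example}\label{ex:twins}
Take block diagonal minimal bases in which the block of degree $a$ has entries $\binom al^{1/2}x^l$, $0\le l\le a$. If the right and left indices are $a_j$ and $b_i$, then the entries of $C^TEB$ are independent Gaussian polynomials with covariances $(1+z\bar w)^{1+a_j+b_i}$. The law of $\Xi$ is unchanged when every $a_j$ is raised by one and every $b_i$ is lowered by one. For instance, the indices $(1,3;\,2,2)$ and $(2,4;\,1,1)$ give the same law. The hypothesis that $P$ is typical cannot be omitted.
\end{example}

\subsection{Subspaces with the same overlaps}
Let $\N$ have degree $m\ge1$ and satisfy (T1), and let $\Gamma=\{g=0\}$. Let $\N_0=\bigcap_z\N(z)$ be the space of constant vectors in $\N$. The \emph{core} $\N^c$ consists of the vectors of $\N$ with values in $\N_0^\perp$, so that $\N(z)=\N_0\oplus\N^c(z)$ orthogonally. Its minimal indices are the nonzero minimal indices of $\N$.

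On $\Gamma$ the matrix $K$ is singular, while $\adj K\neq0$ because $dg=\tr(\adj K\,dK)\ne0$. Hence $R$ has rank one at every point of $\Gamma$. Locally we can write $R=\xi\eta$, with a holomorphic column $\xi$ and row $\eta$ that do not vanish. Put $p^*=(\bar\zeta,\bar z)$. This involution preserves $\Gamma$, and $R(p^*)=R(p)^*$. Thus
\begin{equation}\label{eq:real}
\eta(p^*)\ \text{ is a nonzero multiple of }\ \xi(p)^* .
\end{equation}
The functions
\[
f(p,p')=\eta(p)\,\xi(p')
\]
are determined up to nonvanishing factors, and $f(p^*,p)\ne0$. They therefore define an effective divisor $\D_\N$ on the irreducible surface $\Gamma\times\Gamma$. On this surface $h(p,p')=f(p,p')f(p',p)$, that is,
\begin{equation}\label{eq:split}
Z(g,h)=\D_\N+\D_\N^T .
\end{equation}

The annihilator has the same $g$ up to a constant, by Cauchy--Binet, and its orthogonal projector is $I-\Pi(z)^T$. Its matrix $R$ is therefore a constant multiple of $gI-R^T$, which equals $-R^T$ on $\Gamma$. It follows that
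\begin{equation}\label{eq:dual}
\D_{\N^\circ}=\D_\N^T .
\end{equation}

\begin{lemma}\label{le:span}
For all but finitely many $z$, the vectors $\xi(z,\zeta)$ with $(z,\zeta)\in\Gamma$ span $\N^c(z)$.
\end{lemma}
\begin{proof}
These vectors lie in $\N(z)$. The identity $B^\sharp(\zeta)R=gB^\sharp(\zeta)$ shows that they are orthogonal to $\N(\bar\zeta)\supset\N_0$, so they lie in $\N^c(z)$.

For all but finitely many $z$, the polynomial $g(z,\cdot)$ has $m$ distinct finite roots. Let $v\in\N(z)$ be orthogonal to the corresponding vectors $\xi$. Then $v^*R(z,\cdot)$ has degree at most $m$ and vanishes at these roots. So $v^*R(z,\zeta)/g(z,\zeta)$ does not depend on $\zeta$, and its value at $\zeta=\bar z$ is $v^*$. By the definition of $R$, the row $v^*$ then lies in the row space of $B^\sharp(\zeta)$ whenever $g(z,\zeta)\neq0$. By continuity $v\in\N(\bar\zeta)$ for every $\zeta$, so $v\in\N_0$.
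\end{proof}

\begin{lemma}\label{le:divisor}
Let $\N$ and $\tN$ have positive degree and satisfy (T1) with the same curve $\Gamma$. If $\D_\N=\D_{\tN}$, then their cores are congruent.
\end{lemma}
\begin{proof}
Choose the factors $\xi,\eta,\tilde\xi,\tilde\eta$ globally, as rational functions on $\Gamma$. This changes the divisors of $f$ and $\tilde f$ only by fibres $\{p\}\times\Gamma$ and $\Gamma\times\{p'\}$. So the divisor of $F=\tilde f/f$ consists of fibres. For general $p_0$ and $p_0'$, the function
\[
\frac{F(p,p')}{F(p,p_0')\,F(p_0,p')}
\]
has neither zeros nor poles, and is constant. After multiplying $\tilde\xi$ and $\tilde\eta$ by scalar rational functions, we thus have
\begin{equation}\label{eq:gram}
\tilde\eta(p)\,\tilde\xi(p')=\eta(p)\,\xi(p').
\end{equation}
From now on we omit a finite set of points, invariant under $p\mapsto p^*$, outside of which all four factors are finite and nonzero. Property~\eqref{eq:real} still holds for both subspaces.

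Let $X$ and $\widetilde X$ be the spans of the $\xi(p)$ and of the $\tilde\xi(p)$. By~\eqref{eq:real}, no nonzero vector of $X$ is annihilated by all the $\eta(p)$, and the same holds for $\widetilde X$ and the $\tilde\eta(p)$. So~\eqref{eq:gram} shows that the $\xi(p)$ and the $\tilde\xi(p)$ satisfy the same linear relations. There is therefore an isomorphism $Q\colon X\to\widetilde X$ with $Q\xi(p)=\tilde\xi(p)$, and $\tilde\eta(p)Q=\eta(p)$ on $X$.

Evaluate the last identity at $p^*$ and use~\eqref{eq:real}. It says that $\xi(p)$ is an eigenvector of $Q^*Q\colon X\to X$. One of the finitely many eigenspaces contains $\xi(p)$ for infinitely many $p$, and then for all $p$, since $\Gamma$ is irreducible. Hence $Q$ is a multiple of an isometry. By Lemma~\ref{le:span} and continuity, it maps $\N^c(z)$ onto $\tN^c(z)$ for every $z$.
\end{proof}

It remains to extract $\D_\N$ from the sum~\eqref{eq:split}. This is the purpose of (T3).

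\begin{proposition}\label{prop:wigner}
Let $\N$ have positive degree and satisfy (T1) and (T3). Let $\tN$ have the same dimension and, up to constants, the same $g$ and $h$. Then either $\N$ and $\tN$ are congruent, or the core of each is congruent to the core of the annihilator of the other.
\end{proposition}
\begin{proof}
The definition of $R$ gives
\[
R(z,\zeta)R(z,\zeta')=g(z,\zeta)R(z,\zeta'),\qquad
R(z,\zeta)R(z',\zeta)=g(z',\zeta)R(z,\zeta).
\]
So $f$ and $\tilde f$ vanish on the curve $\{z=z'\}\cup\{\zeta=\zeta'\}$ in $\Gamma\times\Gamma$. Let $Y_0$ be the reduced divisor with this support. It is symmetric, and
\[
\D_\N=Y_0+Y,\qquad \D_{\tN}=Y_0+\widetilde Y
\]
with $Y$ and $\widetilde Y$ effective. By~\eqref{eq:split}, $Y+Y^T=\widetilde Y+\widetilde Y^T$.

If $m\ge2$, then $Y_0$ has at least three components. Indeed, $\{z=z'\}$ and $\{\zeta=\zeta'\}$ intersect in the diagonal, and each has a further component because both projections of $\Gamma$ have degree $m$. By (T3), $\D_\N$ has at most four components with multiplicity. Hence $Y$ is zero or a single irreducible curve. If $m=1$, then $\Gamma\cong\PP^1$ and $h$ has bidegree $(2,2)$ on $\Gamma\times\Gamma$. So does twice the diagonal, and hence $Y=0$.

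In either case $\widetilde Y=Y$ or $\widetilde Y=Y^T$. If $\widetilde Y=Y$, the cores are congruent by Lemma~\ref{le:divisor}. The constant parts then have equal dimension, so $\N$ and $\tN$ are congruent. If $\widetilde Y=Y^T$, then~\eqref{eq:dual} gives $\D_{\tN}=\D_{\N^\circ}$ and $\D_\N=\D_{\tN^\circ}$, and Lemma~\ref{le:divisor} applies again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly} and Theorem~\ref{thm:pencil}(b)}
By Corollary~\ref{cor:data} the coranks agree and, up to constants,
\[
g_\N g_\M=g_{\tN}g_{\tM},\qquad h_\N h_\M=h_{\tN}h_{\tM}.
\]
We use the first identity if $k=1$ and the second if $k\ge2$. The factors on its left are constant or irreducible. For $k=1$ we have $h(p,p')=g(z,\zeta')g(z',\zeta)$, so $g$ determines $h$. For any $k$, the polynomial $h$ determines $g$ by~\eqref{eq:diag}. After transposing $\tP$ if necessary, unique factorization therefore leaves two possibilities:
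\begin{enumerate}
\item[(i)] $\N$ and $\tN$ have the same $g$ and $h$, and so do $\M$ and $\tM$;
\item[(ii)] $m_\N,m_\M\ge1$, the space $\tM$ is constant, $g_{\tN}=g_\N g_\M$ and $h_{\tN}=h_\N h_\M$.
\end{enumerate}

Suppose that (ii) holds. Then $\tP$ violates (T1). By hypothesis we must have $k\ge2$ and $m_\N m_\M\ge2$, so (T4) applies. Say that $Z(g_\N,h_\M)$ has a symmetric component $Y$ of odd multiplicity; the other case is identical. On $\Gamma=\{g_\N=0\}$ both $g_\N$ and $g_{\tN}$ vanish, so the matrices $R$ of both $\N$ and $\tN$ have rank at most one. Consequently $h_\N$ and $h_{\tN}$ both have the form $f(p,p')f(p',p)$ on $\Gamma\times\Gamma$, with $f$ rational. Neither vanishes identically there. The symmetric curve $Y$ is not a fibre, so it meets the affine chart, and both functions vanish to even order along it. Then so does their quotient $h_\M$, a contradiction.

Hence (i) holds, and in particular the degrees agree. Subspaces of degree zero and equal dimension are congruent. In positive degree we apply Proposition~\ref{prop:wigner}. The annihilators of $\N$ and $\tN$ are spanned by the transposed rows of $P$ and $\tP$, so their minimal indices are at most $d$. In the second alternative of the proposition, the same is then true of $\N$ and $\tN$. The left null spaces are treated in the same way. This proves Theorem~\ref{thm:poly}.

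If $d=1$, the exceptional case involves two lists of zeros and ones with the same length and the same sum. They coincide, which proves Theorem~\ref{thm:pencil}(b). \qed

\section{Almost every pencil is typical}\label{sec:generic}
We now prove Theorem~\ref{thm:pencil}(a). By Lemma~\ref{le:open}, conditions (T1)--(T4) are Zariski open in the coefficients of the forms involved. We verify them for index lists of the form $(m,0,\dots,0)$, and then reach every other list by a small deformation.

For a form $g$ of bidegree $(m,m)$, put
\[
h_g(p,p')=(k-1)\,g(z,\zeta)\,g(z',\zeta')+g(z,\zeta')\,g(z',\zeta).
\]
If $g$ is positive in the sense of Example~\ref{ex:mean}, then $g$ and $h_g$ belong to a subspace with basis $TB_{(m,0,\dots,0)}$. This subspace is the orthogonal sum of the one-dimensional space associated with $g$ and a constant space of dimension $k-1$.

\begin{lemma}\label{le:seed}
For any $k$, $m_\N$ and $m_\M$, there are positive forms $g_\N$ and $g_\M$ of the corresponding bidegrees which, together with $h_{g_\N}$ and $h_{g_\M}$, satisfy the conditions of Definition~\ref{def:typical}.
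\end{lemma}
\begin{proof}
Pairs of positive forms are Zariski dense in the vector space of all pairs of forms, and finitely many nonempty Zariski open subsets of that space intersect. It is therefore enough to satisfy each condition separately, with forms that need not be positive.

\emph{Conditions (T1) and (T3).} Let $\phi$ and $\psi$ be rational functions of degree $m$ with disjoint sets of critical values, each of which comes from a single simple critical point. Let $g$ be the form obtained by clearing denominators in $\phi(z)-\psi(\zeta)$. At every point of $\Gamma$ one of $\phi,\psi$ is unramified, so (T1) holds.

Let $t\colon\Gamma\to\PP^1$ be the common value of $\phi$ and $\psi$. A general fibre of $t$ is a product of two sets of size $m$. A loop around one critical value acts as a transposition on one factor and trivially on the other. The action on each factor is transitive, and a transitive group generated by transpositions is the full symmetric group. So the monodromy group is $S_m\times S_m$.

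On $\Gamma\times\Gamma$ we have $h_g=g(z,\zeta')g(z',\zeta)$, and each factor cuts out the divisor $\{t(p)=t(p')\}$. Every component of this divisor maps onto $\PP^1$. Over the regular values of $t$ the divisor is reduced, and its components correspond to the orbits of $S_m\times S_m$ on pairs of points of a fibre. There are at most four orbits, according to whether $z=z'$ and whether $\zeta=\zeta'$. This gives (T3).

\emph{Condition (T2).} For $k\ge2$ and $g=z^m-\zeta^m$, we find $h_g=\alpha z^m+\beta$ with
\[
\alpha=kz'^m-(k-1)\zeta'^m-\zeta^m,\qquad
\beta=k\zeta^m\zeta'^m-(k-1)\zeta^mz'^m-\zeta'^mz'^m .
\]
The Fermat polynomial $\alpha$ is irreducible. It does not divide $\beta$, as one sees by setting $z'=0$. Eisenstein's criterion, applied to the reversed polynomial in $z$, shows that $h_g$ is irreducible. It has degree exactly $m$ in each variable, so the corresponding form is irreducible too.

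\emph{Condition (T4).} Here $k\ge2$, and we may assume $m_\M\ge2$. Take
\[
g_\N=\prod_{j=0}^{m_\N-1}(z-\zeta-j),\qquad g_\M=1+z(z-\zeta),
\]
the latter regarded as a form of bidegree $(m_\M,m_\M)$. Write $h=h_{g_\M}$. Since $h=k$ when $z=z'=0$, it does not vanish identically on any component of $\{g_\N(p)=g_\N(p')=0\}$. So $Z(g_\N,h)$ is defined. On the component $\zeta=z$, $\zeta'=z'$, with $u=z-z'$ and $v=z+z'$,
\[
4h=4k+4(1-zz')u^2=(u^2+2)^2+4(k-1)-u^2v^2 .
\]
The polynomial $(u^2+2)^2+4(k-1)$ has four distinct nonzero roots. Hence this quadratic in $v$ is irreducible. It defines a symmetric component of multiplicity one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pencil}(a)]
The null spaces of $SPT$ are $T^{-1}\N$ and $S^{-T}\M$. Their forms $g$ and $h$ depend polynomially on the real and imaginary parts of $S^{-1}$ and $T^{-1}$. The pairs $(S,T)$ for which $SPT$ is not typical thus form a real algebraic subset of $GL_n(\C)^2$. It has measure zero as soon as it is proper, so one typical pair is enough. The two null spaces can be prescribed independently, among the spaces with bases $TB_a$ for the given index lists. Null spaces of degree zero are subject to no condition.

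Let $a_1\ge\dots\ge a_k$ be one of the lists, with sum $m\ge1$. Let $J$ be the $m\times m$ lower shift matrix. Let $W_s$ be the $m\times k$ matrix whose first column is $e_1$, and whose $j$th column, for $j\ge2$, is $s\,e_{a_1+\dots+a_{j-1}+1}$ if $a_j>0$ and zero otherwise. Set
\[
A_s(x)=[\,xI-J\quad W_s\,].
\]
For every $s$ this pencil has rank $m$ at each point of $\PP^1$. Its kernel at $s=0$ has a basis of the form $TB_{(m,0,\dots,0)}$. For $s\ne0$, constant column operations remove the entries of $J$ that link consecutive diagonal blocks of sizes $a_1,a_2,\dots$. The kernel then has a basis of the form $TB_a$.

Choose an invertible $X$ such that $\ker(A_0X)$ is the subspace provided by Lemma~\ref{le:seed}, and put $A=A_sX$. The rows of $A$ give a minimal basis of the annihilator of $\ker A$. Up to a common constant, the space $\ker A$ therefore has
\[
g=\det\big(A(z)A^\sharp(\zeta)\big),\qquad
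R=gI-A^\sharp(\zeta)\adj\big(A(z)A^\sharp(\zeta)\big)A(z).
\]
These depend continuously on $s$. Carry out the construction for both lists. By Lemma~\ref{le:open}, the conditions of Definition~\ref{def:typical} persist for small $s\ne0$. Embedding each $\C^{m+k}$ isometrically in $\C^n$ gives the required pair.
\end{proof}

\section{Conclusions and outlook}\label{sec:end}
Under a small random perturbation, the spectrum of a singular pencil splits into two parts. One approximates the true eigenvalues, with the accuracy that weak condition numbers describe. The other is random, but for a typical pencil its law identifies the minimal indices, in the sense of Theorem~\ref{thm:pencil}. No eigenvectors are needed for this, and the proof uses only one logarithmic moment and one tail constant of the ratio $\omega$.

Several questions remain open.
\begin{enumerate}
\item Our theorems concern identifiability and do not provide an algorithm. Minimal indices are discontinuous, so any bound on the number of samples needed must involve the distance to pencils with other indices.
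\item When all indices of a null space are at most $d$, Proposition~\ref{prop:wigner} leaves at most two candidates for its congruence class. We do not know whether the full law separates them. Nor do we know whether $\tP$ has to be assumed typical when $k\ge2$ and $m_\N=m_\M=1$.
\item Real perturbations are closer to the practice of eigenvalue computation. They require a different analysis, because the law of $|\det G(z)|$ in~\eqref{eq:factor} then depends on $z$.
\end{enumerate}

\appendix
\section{Openness of the conditions}
We use two standard facts about Chow forms. First, an effective one-dimensional cycle $Z$ of degree $e$ in a projective space has a Chow form $F_Z$. This is a form of bidegree $(e,e)$ in the coefficients of two hyperplanes, defined up to a scalar. One has $F_{Z+Z'}=F_ZF_{Z'}$, and distinct irreducible curves have distinct irreducible Chow forms~\cite[Chapters 3 and 4]{GKZ}. Second, in a flat family of one-dimensional closed subschemes, the Chow form of the associated cycle defines a morphism from the base to the projective space of such forms~\cite[Section 5.4]{MFK}.

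\begin{lemma}\label{le:open}
For fixed positive degrees, each of (T1)--(T4) is a Zariski open condition on the forms $g$ and the symmetric forms $h$ involved.
\end{lemma}
\begin{proof}
For (T1) this follows because $\PP^1\times\PP^1$ is projective. Among forms of a given multidegree, the products of at least $j$ nonconstant forms make up a closed set. Indeed, after projectivization this set is a finite union of images of products of projective spaces. The case $j=2$ gives (T2).

The pairs $(g,h)$ for which $g(p)=g(p')=h(p,p')=0$ has dimension one form an open set, by semicontinuity of fibre dimension. Over this set the schemes are complete intersections in $(\PP^1)^4$, so they form a flat family. In the Segre embedding, $F_{Z(g,h)}$ thus depends algebraically on $(g,h)$. Condition (T3) fails exactly when this form has at least nine nonconstant factors, which is a closed condition.

Finally, $Z(g,h)$ is symmetric. It has no symmetric component of odd multiplicity exactly when it equals $Y+Y^T$ for an effective cycle $Y$. The exchange of $p$ and $p'$ is linear in the Segre embedding, and induces a linear involution $F\mapsto F^T$ on forms, with $F_{Y^T}=F_Y^T$. So $Z(g,h)=Y+Y^T$ for some $Y$ exactly when $F_{Z(g,h)}$ lies in the image of $F\mapsto FF^T$. This is the image of a projective space, and is closed. Hence (T4) is open.
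\end{proof}
\end{document}
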